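# Solving Stochastic Euler Equations without Determinacy: Generic Local Uniqueness and Computation of Regular Solutions

Claude

*Autonomous unpublished manuscript*

**Contents:** 1. Introduction; 2. Stochastic Euler equations and classical methods; 3. Local uniqueness and convergence without determinacy; 4. Some examples; 5. Conclusions.

We study smooth stochastic Euler equations on a compact convex state space, with any number of endogenous states and at least one shock with a smooth transition density. No concavity, representative agent or saddle-point condition is assumed. An interior $C^1$ stationary solution is called regular if the equation has full rank in the current state. We prove that, for a residual set of additive perturbations of the equation, every regular solution is $C^\infty$ and is isolated in the uniform norm among solutions with any given Lipschitz bound. Both properties fail on an open set of deterministic equations. For the same perturbations, time iteration with a finite-rank correction converges to each regular solution, with all derivatives, from smooth guesses that are $C^1$-close to it.

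*Keywords:* Euler equation; indeterminacy; local uniqueness; numerical methods.
*JEL Code:* C62; C63.

## 1. INTRODUCTION

A numerical method for an Euler equation presupposes that the equation pins down its solution, at least locally. The usual guarantee is determinacy, or something stronger. Maldonado and Moreira (2003, 2006), for instance, use a dominant diagonal condition for an iteration designed to approximate the stationary solution together with its derivative. They observe that the iteration also performs well in a chaotic example that violates the condition, and they leave this for future research.

Without a representative agent, determinacy can fail robustly (Kehoe and Levine, 1985; Benhabib and Farmer, 1994). A deterministic Euler equation may then have an infinite-dimensional family of stationary solutions, and no small perturbation of the model removes it. It would seem that some determinacy hypothesis is needed before the computational problem is well posed.

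We show that a single continuously distributed shock changes this, however many endogenous states there are. Take a smooth stochastic Euler equation on a compact convex state space, whose shocks have a smooth transition density, and add a generic smooth function of the current state. Then *every* regular solution (interior, $C^1$, and satisfying a rank condition) has three properties.

1. It is infinitely differentiable.
2. For any Lipschitz bound, no other solution with that bound lies in a small enough uniform neighborhood of it.
3. Time iteration, corrected in finitely many directions, converges to it in every $C^j$ norm from nearby smooth guesses.

Chaotic dynamics and any degree of indeterminacy are allowed. At these solutions we also obtain the exact condition for local geometric convergence of the Maldonado–Moreira iteration, when that iteration is well defined. The condition is the same for derivatives of all orders.

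The results do not assert that a solution exists, and they do not rule out sunspot equilibria. "Generic" is meant in the sense of Baire category.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 gives three examples and Section 5 concludes. Proofs are in the Appendix.

## 2. STOCHASTIC EULER EQUATIONS AND CLASSICAL METHODS

### 2.1. The Euler equations and assumptions

Let $X\subset\mathbb R^n$ and $Z\subset\mathbb R^m$, with $n,m\ge1$, be compact convex sets with nonempty interior. The state is $s=(x,z)\in S=X\times Z$. The shock $z$ is Markov with transition density $q\in C^\infty(Z\times Z)$. The equilibrium conditions are given by a $C^\infty$ function $E:X^3\times Z^2\to\mathbb R^n$, and $E_i$ is its derivative in the $i$-th argument.

We write $C^j=C^j(S,\mathbb R^n)$, with norm $\|\cdot\|_j$, and $\rho$ for the spectral radius. For a continuous $h:S\to X$ define
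$$G_h(s,y)=\int_Z E\big(x,y,h(y,z'),z,z'\big)\,q(z,z')\,dz',\qquad \mathcal R(h)(s)=G_h(s,h(s)).$$
A *stationary solution* is a continuous $g:S\to X$ whose Euler residual vanishes:
$$\mathcal R(g)=0.\tag{1}$$
Dynamic programming is the special case $E=F_2(x,y,z)+\beta F_1(y,y',z')$.

Let $\mathcal H$ be the open set of $h\in C^1$ with values in the interior of $X$. For $h\in\mathcal H$ put $P_h(s)=\partial_yG_h(s,h(s))$. If $g\in\mathcal H$ solves (1), then
$$P_g(s)\,Dg(s)=-\partial_sG_g(s,g(s)).\tag{2}$$
We call such a solution *regular* if the right side of (2) has rank $n$ for all $s$. Equivalently, $P_g$ is invertible and $Dg$ has rank $n$ everywhere.

***Remark* 2.1.** *If $E=A(x,y,z)+B(y,y',z,z')$ with $A_1$ nonsingular, then every solution in $\mathcal H$ is regular. In dynamic programming this is the condition $\det F_{21}\neq0$.*

### 2.2. Some methods and earlier results

#### 2.2.1. Time iteration

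Let $g$ be regular and let $h$ be $C^1$-close to it. Time iteration (Coleman, 1991) defines $\mathcal Th(s)$ as the root $y$ near $g(s)$ of $G_h(s,y)=0$. Its linearization at $g$ is the following operator on $C^0$:
$$Tu(s)=\int_Z W(s,z')\,u(g(s),z')\,q(z,z')\,dz',\qquad W=-P_g^{-1}E_3.\tag{3}$$
Derivatives of $E$ are evaluated at $(x,g(s),g(g(s),z'),z,z')$. The linearization of $\mathcal R$ is $P_g(I-T)$. We call $g$ *nondegenerate* if $1$ is not an eigenvalue of $T$. This is much weaker than $\rho(T)<1$.

#### 2.2.2. The Maldonado–Moreira iteration

Suppose also that $\bar E_2(s)=\int E_2\,q\,dz'$ is invertible for all $s$. Then $\varphi h(s)$ is the root $y$ near $g(s)$ of
$$\int_Z E\big(x,y,h(h(s),z'),z,z'\big)\,q(z,z')\,dz'=0 .$$
The linearization of $\varphi$ at $g$ is
$$L=a+(I-a)T,\qquad a(s)=I-\bar E_2(s)^{-1}P_g(s).\tag{4}$$

#### 2.2.3. Smoothness and local uniqueness

In strongly concave programs, interior policies are $C^1$ (Santos, 1991) but need not be $C^2$ (Araujo, 1991), and Euler residuals bound policy errors (Santos, 2000). The idea that noise smooths optimal plans goes back to Blume, Easley and O'Hara (1982), where the noise acts on the whole state. Here it may have dimension one, and there need be no optimization problem.

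Near a steady state, the standard theory rests on the condition of Blanchard and Kahn (1980). Spear (1988) and Jin and Judd (2002) study local existence and uniqueness of equilibrium functions by function-space methods. Generic local uniqueness in the sense of Debreu (1970) is known for Markov equilibria of games with finitely many states (Doraszelski and Escobar, 2010). Frankel and Pauzner (2000) show that shocks remove multiplicity in a coordination model, through a dominance argument. We know of no earlier generic local uniqueness theorem for equation (1) that allows indeterminacy and shocks of any size.

## 3. LOCAL UNIQUENESS AND CONVERGENCE WITHOUT DETERMINACY

The level sets of a regular solution have dimension $m$. We write $\mathrm{vol}_m$ for $m$-dimensional Hausdorff measure.

**Assumption N.** *For every $y\in X$ and every row vector $\lambda\neq0$,*
$$\mathrm{vol}_m\{s\in S:\ g(s)=y,\ \lambda D_zg(s)=0\}=0.$$

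In words, each linear combination of tomorrow's states responds to the shock at almost all the states that lead to $y$. This can hold with $m=1$ and $n$ arbitrary, because the direction of the response may vary along the level set.

***Lemma* 3.1.** *Let $g$ be a regular solution satisfying **N**. For each $\theta>0$, the part of the spectrum of $T$ with modulus at least $\theta$ consists of finitely many eigenvalues of finite multiplicity.*

***Theorem* 3.2.** *Let $g$ be a regular solution satisfying **N**.*

*(a) $g$ is $C^\infty$.*

*(b) If $g$ is nondegenerate, then for each $M$ there is $\epsilon>0$ such that no stationary solution $h\ne g$ with Lipschitz constant at most $M$ satisfies $\|h-g\|_0<\epsilon$.*

*(c) If $g$ is nondegenerate, there is $C$ such that $\|h-g\|_0\le C\|\mathcal R(h)\|_0$ for all $h$ in a $C^1$ neighborhood of $g$.*

A *correction* is a bounded finite-rank operator on $C^0$ with range in $C^\infty$. An iteration *converges smoothly at rate $\theta$* if, for every $C^\infty$ initial guess in some $C^1$ neighborhood of $g$, the iterates $h_t$ are defined and $\|h_t-g\|_j=O(\theta^t)$ for every $j$.

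***Theorem* 3.3.** *Let $g$ be a regular solution satisfying **N**, and let $0<\theta<1$.*

*(a) If $g$ is nondegenerate, there is a correction $\Sigma$ such that*
$$h_{t+1}=\mathcal Th_t+\Sigma(\mathcal Th_t-h_t)\tag{5}$$
*converges smoothly at rate $\theta$. Its rank is the number of eigenvalues of $T$ of modulus at least $\theta$, counted with multiplicity. Any correction close enough to $\Sigma$ in operator norm also works.*

*(b) Suppose $\bar E_2$ is invertible. If $\rho(L)<\theta$, then $h_{t+1}=\varphi h_t$ converges smoothly at rate $\theta$. Conversely, if $\|\varphi^th-g\|_0\le C\theta^t\|h-g\|_0$ for all $t$ and all smooth $h$ that are $C^1$-close to $g$, then $\rho(L)\le\theta$.*

Iteration (5) takes a Newton step in finitely many directions, as in the recursive projection method of Shroff and Keller (1993). Like a Newton matrix, $\Sigma$ depends on the solution but needs to be known only approximately.

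Assumption **N** and nondegeneracy are conditions on an unknown function. Our main theorem says that they generically hold for all regular solutions at once. A *wedge* is a function $\psi\in C^\infty(S,\mathbb R^n)$, and the perturbed model has $E+\psi(x,z)$ in place of $E$.

***Theorem* 3.4.** *Let $E$ and $q$ be as in Section 2.1. There is a residual, hence dense, set of wedges in the $C^\infty$ topology for which every regular solution of the perturbed model satisfies **N** and is nondegenerate. For these wedges, Theorems 3.2 and 3.3 apply to every regular solution, and there are at most countably many regular solutions.*

Under the condition of Remark 2.1, and for small wedges, this covers all interior $C^1$ solutions.

The main obstacle in Theorem 3.4 is that the solutions might form an infinite-dimensional family of merely $C^1$ functions, so they cannot be perturbed one at a time. The way around it is that the *level sets* of a solution are smooth even if the solution is not, since $G_g(s,y)$ is smooth in $s$. This is why **N** is stated on level sets. Lemma A.2 then turns this information about the predecessors of a state into information about the future of every state.

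## 4. SOME EXAMPLES

### 4.1. An indeterminate linear model

Let $X=Z=[-1,1]$, $0<\kappa_1<\kappa_2<1$, and
$$E=y'-(\kappa_1+\kappa_2)y+\kappa_1\kappa_2x+\sigma z .$$
Both characteristic roots are stable, so the steady state is indeterminate.

First remove the shock and add any small wedge $\psi(x)$. Stationary solutions are the functions whose graph is mapped into itself by
$$\Theta(x,y)=\big(y,\ (\kappa_1+\kappa_2)y-\kappa_1\kappa_2x-\psi(x)\big).$$
This map is a contraction in a suitable norm. It acts on slopes by $p\mapsto\kappa_1+\kappa_2-(\kappa_1\kappa_2+\psi'(x))/p$, which contracts a small interval around $\kappa_2$ into itself.

Join each of the points $\pm(1,\kappa_2)$ to its image by a $C^1$ arc with slopes in that interval, such that the two end slopes correspond under $\Theta$. The arcs, their forward images and the steady state form the graph of a regular solution. Adding a small bump to one arc gives another solution, uniformly close to the first and with the same Lipschitz bound. The bump need not be $C^2$. Thus smoothness and local uniqueness fail for *every* small wedge.

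Now let $\psi=0$, let $z$ be i.i.d. with mean zero and a smooth density, and let $0<|\sigma|<\kappa_1(1-\kappa_2)$. Then $g(x,z)=\kappa_2x+\sigma z/\kappa_1$ is a regular solution satisfying **N**. If $Tu=\mu u$ with $\mu\ne0$, the function $\bar u(x)=\int u(x,z)q(z)\,dz$ satisfies
$$\mu\kappa_1\bar u(x)=\int\bar u(\kappa_2x+\sigma z/\kappa_1)\,q(z)\,dz .$$
The right side gains a derivative, so $\bar u$ is smooth and $|\mu|\kappa_1\|\bar u^{(j)}\|_0\le\kappa_2^j\|\bar u^{(j)}\|_0$ for all $j$. Hence $\bar u$ is a polynomial, and the nonzero eigenvalues of $T$ are $\kappa_2^j/\kappa_1$, $j\ge0$.

Unless $\kappa_1$ is an integer power of $\kappa_2$, an arbitrarily small shock therefore makes $g$ locally unique in the sense of Theorem 3.2(b). Both $T$ and $L$ expand constant functions, but iteration (5) converges. Sunspot equilibria $x_{t+1}=g(x_t,z_t)+\eta_t$, with small $\eta_t$ and $\mathbb E_t\eta_{t+1}=\kappa_1\eta_t$, still exist.

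### 4.2. An example with chaotic stationary solution

Let $f(x,z)=zx(1-x)$ and
$$E=f(x,z)-y+\delta f_x(y,z')\big(y'-f(y,z')\big).$$
For $z=z'=4$ this is, up to a constant factor, the logistic example of Maldonado and Moreira (2006). Take $X=[0.05,0.98]$, $Z=[3.7,3.9]$ and any smooth $q$.

The solution $g=f$ has $P_g=-1$ and $g_z>0$, so it is regular and satisfies **N**. With $f_x$ evaluated at $(g(s),z')$,
$$Lu(s)=\frac{\delta u(s)\int f_x^2\,q\,dz'+\delta\int f_x\,u(g(s),z')\,q\,dz'}{1+\delta\int f_x^2\,q\,dz'} .$$
Since $|f_x|<4$, we have $\|L\|<1$ for $0<\delta\le1/4$. For all these $\delta$ the Maldonado–Moreira iteration converges smoothly.

The shock matters. Freeze $z$ at $3.8$ and take their value $\delta=0.1$. The steady state $\bar x$ has slope $-1.8$. If the error has leading term $c(x-\bar x)^3$, each iteration multiplies $c$ by $\delta(1.8^2+1.8^4)/(1+1.8^2\delta)>1$. So the third derivatives diverge.

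### 4.3. A growth model with many sectors and one shock

Let $z$ be scalar and i.i.d. Let the vector of resources be $w=f(x)+\zeta(z)$, where $\zeta_i(z)=e^{\gamma_iz}$ and the exposures $\gamma_i$ are distinct and nonzero. Suppose
$$E=A(w,y)+B(y,y',z'),$$
with $A_1$ and $Df$ nonsingular. A planner with utility $U$ has $A=-\nabla U(w-y)$. The function $B$ is unrestricted, so it may include taxes on returns and externalities.

Every solution in $\mathcal H$ is regular. On a level set of $g$ the value of $A(w,y)$ is fixed. Hence $w$ and $P_g$ are locally constant there, and $z$ is a local coordinate. It follows that $\lambda D_zg=-\lambda P_g^{-1}A_1\zeta'(z)$ is locally a nontrivial sum of exponentials, which has finitely many zeros. So **N** holds, and every interior $C^1$ solution is $C^\infty$, without any perturbation of the model.

## 5. CONCLUSIONS

With at least one smoothly distributed shock, determinacy is not needed for the regular solutions of a generic smooth Euler equation to be smooth, locally unique and computable from a nearby guess. Time iteration has only finitely many unstable directions at such a solution, and they can be corrected. For the Maldonado–Moreira iteration, the single number $\rho(L)$ governs local geometric convergence in every $C^j$ norm.

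We have not shown that generic equations have no Lipschitz solutions other than the $C^1$ ones. Nor have we shown that the number of regular solutions is finite rather than countable. Both questions remain open.

## Bibliography

Alexandrova, D., Bogachev, V., & Pilipenko, A. (1999). On the convergence in variation for the images of measures under differentiable mappings. *Comptes Rendus de l'Académie des Sciences, Série I*, 328:1055–1060.

Araujo, A. (1991). The once but not twice differentiability of the policy function. *Econometrica*, 59:1383–1393.

Benhabib, J. & Farmer, R. (1994). Indeterminacy and increasing returns. *Journal of Economic Theory*, 63:19–41.

Blanchard, O. & Kahn, C. (1980). The solution of linear difference models under rational expectations. *Econometrica*, 48:1305–1311.

Blume, L., Easley, D., & O'Hara, M. (1982). Characterization of optimal plans for stochastic dynamic programs. *Journal of Economic Theory*, 28:221–234.

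Christ, M., Nagel, A., Stein, E., & Wainger, S. (1999). Singular and maximal Radon transforms: analysis and geometry. *Annals of Mathematics*, 150:489–577.

Coleman, W. J. (1991). Equilibrium in a production economy with an income tax. *Econometrica*, 59:1091–1104.

Debreu, G. (1970). Economies with a finite set of equilibria. *Econometrica*, 38:387–392.

Doraszelski, U. & Escobar, J. (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification. *Theoretical Economics*, 5:369–402.

Frankel, D. & Pauzner, A. (2000). Resolving indeterminacy in dynamic settings: the role of shocks. *Quarterly Journal of Economics*, 115:285–304.

Golse, F., Lions, P.-L., Perthame, B., & Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 76:110–125.

Jin, H. & Judd, K. (2002). Perturbation methods for general dynamic stochastic models. Working paper, Stanford University.

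Kehoe, T. & Levine, D. (1985). Comparative statics and perfect foresight in infinite horizon economies. *Econometrica*, 53:433–453.

Lasota, A. & Yorke, J. (1973). On the existence of invariant measures for piecewise monotonic transformations. *Transactions of the American Mathematical Society*, 186:481–488.

Maldonado, W. & Moreira, H. (2003). A contractive method for computing the stationary solution of the Euler equation. *Economics Bulletin*, 3(1):1–14.

Maldonado, W. & Moreira, H. (2006). Solving Euler equations: classical methods and the $C^1$ contraction mapping method revisited. *Revista Brasileira de Economia*, 60(2).

Meyn, S. & Tweedie, R. (1993). *Markov Chains and Stochastic Stability*. Springer, London.

Santos, M. (1991). Smoothness of the policy function in discrete time economic models. *Econometrica*, 59:1365–1382.

Santos, M. (2000). Accuracy of numerical solutions using the Euler equation residuals. *Econometrica*, 68:1377–1402.

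Shroff, G. & Keller, H. (1993). Stabilization of unstable procedures: the recursive projection method. *SIAM Journal on Numerical Analysis*, 30:1099–1120.

Smale, S. (1965). An infinite dimensional version of Sard's theorem. *American Journal of Mathematics*, 87:861–866.

Spear, S. (1988). Existence and local uniqueness of functional rational expectations equilibria in dynamic economic models. *Journal of Economic Theory*, 44:124–155.

## APPENDIX

The letter $C$ denotes constants that may change from line to line.

### A.1. How the shocks spread

In this part $g\in\mathcal H$ is any map that satisfies **N** and has $Dg$ of rank $n$ everywhere. A *box* is an open set with coordinates $(y,b)$, where $y=g(s)$ and $b\in\mathbb R^m$, ranging over a product of balls.

Let $\mathbb P_s$ be the law of the chain $s_t=(x_t,z_t)$ with $s_0=s$ and $x_{t+1}=g(s_t)$. Put $p_0=p_1=1$ and, for $l\ge2$,
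$$p_l=\sup_s\ \mathbb P_s\Big(\operatorname{rank}\frac{\partial x_l}{\partial(z_1,\dots,z_{l-1})}<n\Big).$$
Using this rank to obtain densities is classical (Meyn and Tweedie, 1993, Chapter 7). The first lemma is also known (see Alexandrova et al., 1999).

***Lemma* A.1.** *Let $U\subset\mathbb R^k$ be open, let $\Phi_i\to\Phi$ in $C^1_{\rm loc}(U,\mathbb R^d)$, and let $f_i\to f$ in $L^1(U)$. Suppose $D\Phi$ has rank $d$ at almost every point where $f\ne0$. Then the image of $f\,dz$ under $\Phi$ has a density, and the images of $f_i\,dz$ under $\Phi_i$ converge to it in total variation.*

*Proof.* Taking images does not increase total variation. By approximation and a partition of unity, we may assume that $f_i=f$ is continuous and supported in a small ball on which, for some linear $\pi$, the derivative of $(\Phi,\pi)$ is close to a fixed invertible matrix. On that ball $(\Phi,\pi)$ is a diffeomorphism, and so is $(\Phi_i,\pi)$ for large $i$. By the change of variables formula, the image densities converge pointwise and boundedly, hence in $L^1$. Now project on the first $d$ coordinates. ■

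***Lemma* A.2.** *$p_l^{1/l}\to0$ as $l\to\infty$.*

*Proof.* Put
$$\epsilon(\eta)=\sup_{y,\ |\lambda|=1}\mathrm{vol}_m\{s\in S:\ g(s)=y,\ |\lambda D_zg(s)|\le\eta\}.$$
Extend $g$ to a $C^1$ map near $S$ and cover $S$ by finitely many boxes. By Fatou's lemma in these boxes, the volume above is upper semicontinuous in $(y,\lambda,\eta)$. So **N** and compactness give $\epsilon(\eta)\to0$ as $\eta\to0$.

If $|\lambda|=1$ and $|\lambda D_zg(s)|$ is small, then $|\lambda D_xg(s)|$ is bounded below. For such pairs put $\pi(\lambda,s)=\lambda D_xg(s)/|\lambda D_xg(s)|$.

Fix $x_1\in g(S)$. Call $(z_1,\dots,z_k)$ *bad* if $\partial x_{k+1}/\partial(z_1,\dots,z_k)$ has rank less than $n$. Take a unit vector $\lambda_{k+1}$ annihilating its range and pull it back along the path. This gives unit vectors with
$$\lambda_{t+1}D_zg(s_t)=0,\qquad\lambda_t=\pi(\lambda_{t+1},s_t),\qquad 1\le t\le k.$$

Fix a small $\eta$ and a maximal $\eta$-separated subset $\mathcal N$ of the unit sphere. Choose $r<\operatorname{dist}(g(S),\partial X)$ such that $Dg$ varies by at most $\eta$ over distances up to $r$. Let $\ell\ge1$ be a Lipschitz constant of $g$. If $|x_1'-x_1|\le r\ell^{-k}$, the path $s_t'$ driven from $x_1'$ by the same bad shocks stays within $r$ of $s_t$. Rounding $\lambda_t$ to $\nu_t\in\mathcal N$ gives
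$$|\nu_{t+1}D_zg(s_t')|\le C\eta,\qquad|\nu_t-\pi(\nu_{t+1},s_t')|\le C\eta.\tag{6}$$
In this proof $C$ is independent of $\eta$ and $k$.

We now bound the volume of all paths satisfying (6), letting $x_1'$ range over $X$. For $\nu_t\in\mathcal N$ define a measure $m_t(\nu_t)$ on $X$ as follows. Restrict Lebesgue measure to the $(x_1',z_1,\dots,z_{t-1})$ that satisfy (6) up to time $t-1$, take its image under $x_t'$, and sum over $\nu_1,\dots,\nu_{t-1}$. Let $d_t$ be the supremum of the densities of these measures, so that $d_1=1$.

Given $\nu_{t+1}$ and $s_t'$, the second inequality in (6) leaves at most $C$ choices of $\nu_t$. Hence $m_{t+1}(\nu_{t+1})$ is at most $Cd_t$ times the image under $g$ of Lebesgue measure on $\{|\nu_{t+1}D_zg|\le C\eta\}$. By the coarea formula, $d_{t+1}\le C\epsilon(C\eta)d_t$. Therefore
$$(r\ell^{-k})^n\,\mathrm{Leb}(\text{bad sequences})\le C\,|\mathcal N|\,\big(C\epsilon(C\eta)\big)^k,$$
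uniformly in $x_1$. Since $q$ is bounded, $\limsup_k p_{k+1}^{1/k}\le C\epsilon(C\eta)$. Let $\eta\to0$. ■

Let $Y$ be a finite-dimensional normed space. For continuous $a$ and $w$ with values in $\operatorname{End}(Y)$, and $\phi\in\mathcal H$, define on $C(S,Y)$
$$\Lambda[a,w,\phi]u(s)=a(s)u(s)+\int w(s,z')\,u(\phi(s),z')\,q(z,z')\,dz'.$$
Call $K$ a *kernel operator* if $Ku(s)=\int k(s,s')u(s')\,ds'$ with $s\mapsto k(s,\cdot)$ continuous into $L^1$. Such an operator is compact, by Arzelà–Ascoli. Its kernels can be approximated in $L^1$ by finitely many test functions on the interior of $S$. When $Y$ is the space of $j$-linear maps, integration by parts therefore gives
$$\|KD^ju\|_0\le\tfrac14\|D^ju\|_0+C\|u\|_0,\qquad u\in C^j.\tag{7}$$

***Lemma* A.3.** *Let $\theta>\max_s\rho(a(s))$. For each large $N$ there are a kernel operator $K$ and $\delta>0$ such that*
$$\big\|\Lambda[a_1,w_1,\phi_1]\cdots\Lambda[a_N,w_N,\phi_N]-K\big\|\le\theta^N$$
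*whenever $\|a_i-a\|_0+\|w_i-w\|_0+\|\phi_i-g\|_1\le\delta$ for all $i$.*

*Proof.* Choose $\max_s\rho(a(s))<\theta_1<\theta_2<\theta$. By compactness, $\|a(s)^t\|\le C\theta_1^t$ for all $s$ and $t$.

Expand the product into $2^N$ terms. A term with $l$ integral factors has the form $u\mapsto\mathbb E[\Gamma u(s_l)]$. Here the path is generated by the corresponding $\phi_i$, and $\Gamma$ is a continuous function of $(s,z_1,\dots,z_l)$. For the unperturbed data $(a,w,g)$,
$$\|\Gamma\|\le C\theta_1^{N-l}(C\|w\|_0)^l.$$
As $\delta\to0$, the weights converge uniformly and the paths converge in $C^1$ to the unperturbed ones.

Let $\sigma$ be the $n$-th singular value of $\partial x_l/\partial(z_1,\dots,z_{l-1})$ along the unperturbed path, with $\sigma=0$ if $l\le1$ or the rank is less than $n$. Put $\chi=\min(1,\sigma/\eta)$ and split $\Gamma=\chi\Gamma+(1-\chi)\Gamma$.

Where $\chi>0$, the unperturbed map $(z_1,\dots,z_l)\mapsto s_l$ has rank $n+m$. Apply Lemma A.1 along arbitrary convergent sequences of initial states and data. Since $S$ is compact, the unperturbed part with weight $\chi\Gamma$ is a kernel operator, and the perturbed part converges to it in norm as $\delta\to0$. Let $K$ be the sum of these kernel operators.

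The continuous functions $s\mapsto\mathbb E_s(1-\chi)$ decrease, as $\eta\downarrow0$, to a function bounded by $p_l$. By compactness the limit of their maxima is at most $p_l$. So, taking first $\eta$ and then $\delta$ small, the distance from the product to $K$ exceeds
$$C\sum_{l=0}^N\binom Nl\theta_1^{N-l}(C\|w\|_0)^lp_l$$
by as little as we wish. By Lemma A.2, $(C\|w\|_0)^lp_l\le C'(\theta_2-\theta_1)^l$ for all $l$. The sum is thus $O(\theta_2^N)$, which is less than $\theta^N$ for large $N$. ■

**Proof of Lemma 3.1.** Apply Lemma A.3 to $T=\Lambda[0,W,g]$. For each $\theta>0$, some power $T^N$ is within $\theta^N$ of a compact operator. So $T$ has essential spectral radius zero, which is the assertion. ■

### A.2. The iterations

The next proof uses two-norm inequalities in the manner of Lasota and Yorke (1973).

***Lemma* A.4.** *Let $g$ be a regular solution satisfying **N**. Let $(\Phi,\Lambda)$ be either $(\mathcal T,T)$, or $(\varphi,L)$ with $\max_s\rho(a(s))<1$. For corrections $\Sigma_1,\Sigma_2$ put*
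$$\Xi h=\Phi h+\Sigma_1(\Phi h-g)+\Sigma_2(h-g),\qquad\Lambda'=\Lambda+\Sigma_1\Lambda+\Sigma_2 .$$
*If $\rho(\Lambda')<\theta<1$, then $g\in C^\infty$ and the iteration of $\Xi$ converges smoothly at rate $\theta$.*

*Proof.* In the first case put $a=0$. By the implicit function theorem, $\Phi$ is defined near $g$, is continuous at $g$ in $C^1$, and preserves smoothness. The same holds for $\Xi$. Write $u=h-g$ and $u^+=\Phi h-g$, so that $\|u^+\|_0\le C\|u\|_0$. Let $\phi=\mathcal Th$ in the first case and $\phi=h$ in the second. In both cases the equation for $\Phi h$ involves $h$ only through $h(\phi(s),z')$.

*Step 1: expansions.* Subtract the equations for $\Phi h$ and $g$. Taylor's formula and the bound $|u(\phi(s),z')-u(g(s),z')|\le C\|u\|_1\|u\|_0$ give
$$\|u^+-\Lambda u\|_0=o(\|u\|_0)\quad\text{as }\|u\|_1\to0.\tag{8}$$

Next differentiate both equations once and subtract. The coefficients coming from $E$ differ by $O(\|u\|_0)$. The remaining term is
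$$D_xh(\phi,z')D\phi-D_xg(g,z')Dg=D_xu(\phi,z')D\phi+D_xg(g,z')D(\phi-g)+\big[D_xg(\phi,z')-D_xg(g,z')\big]D\phi .$$
The bracket tends to zero with $\|u\|_0$, because $Dg$ is uniformly continuous. Solving for $Du^+$, we get
$$Du^+=\Lambda_{1,h}Du+r_1,\qquad\|r_1\|_0\le\omega(\|u\|_0).\tag{9}$$
Here and below $\omega$ denotes a nondecreasing function with $\omega(0+)=0$.

For smooth $h$ and $j\ge2$, differentiate the equation for $\Phi h$ $j$ times and isolate the derivatives of order $j$. This gives
$$D^j\Phi h=\Lambda_{j,h}D^jh+r_j,\tag{10}$$
where $\|r_j\|_0$ is bounded in terms of $\|h\|_{j-1}$.

In (9) and (10), $\Lambda_{j,h}$ acts on a field $U$ of $j$-linear maps by
$$\Lambda_{j,h}U(s)=a_h(s)U(s)+\int w_h(s,z')\,U(\phi(s),z')\big[(D\phi(s)\,\cdot,0),\dots,(D\phi(s)\,\cdot,0)\big]\,q\,dz'.$$
As $h\to g$ in $C^1$, we have $a_h\to a$ and $w_h\to(I-a)W$ uniformly, and $\phi\to g$ in $C^1$. So Lemma A.3 applies to products of these operators.

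The correction terms are $O(\|u\|_0)$ in every $C^j$. Hence (9) and (10) also hold for $\Xi$, and so does (8) with $\Lambda'$ in place of $\Lambda$.

*Step 2: convergence in $C^1$.* Let $u_t=h_t-g$ and fix $\rho(\Lambda')<\theta'<\theta$. Choose $N$ so large that $\|\Lambda'^N\|\le\theta'^N/2$ and that Lemma A.3 gives a bound of at most $1/4$ for $j=1$. By (7), (8) and (9), there is $\delta_1>0$ such that $\|u_0\|_0\le\delta_1$ and $\|Du_0\|_0\le\delta_1$ imply
$$\|u_N\|_0\le\theta'^N\|u_0\|_0,\qquad\|Du_N\|_0\le\tfrac12\|Du_0\|_0+\omega(\|u_0\|_0).$$
Choose $\delta_2\le\delta_1$ with $\omega(\delta_2)\le\delta_1/2$. The set $\{\|u\|_0\le\delta_2,\ \|Du\|_0\le\delta_1\}$ is then preserved by $N$ iterations. For initial guesses in it, $\|u_t\|_0=O(\theta'^t)$ and $\|Du_t\|_0\to0$.

*Step 3: higher derivatives.* Take a smooth $h_0$ in that set; one exists by density. Let $j\ge2$ and suppose $(h_t)$ is bounded in $C^{j-1}$. Since $h_t\to g$ in $C^1$, Lemma A.3, (7) and (10) give an $N_j$ such that, for all large $t$,
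$$\|D^jh_{t+N_j}\|_0\le\tfrac12\|D^jh_t\|_0+C .$$
By induction, $(h_t)$ is bounded in every $C^j$, and so $g\in C^\infty$. Finally, the interpolation inequality $\|u_t\|_j\le C\|u_t\|_0^{1-j/k}\|u_t\|_k^{j/k}$ with $k$ large gives $\|u_t\|_j=O(\theta^t)$. ■

**Proof of Theorem 3.2(a).** Let $\Pi$ be the spectral projection of $T$ for the eigenvalues of modulus at least $1/2$. It is real and has finite rank, and $\rho((I-\Pi)T)<1/2$. Every finite-rank operator is a norm limit of corrections of the same rank, and the spectral radius is upper semicontinuous. So Lemma A.4 applies with $\Phi=\mathcal T$, $\Sigma_1$ close to $-\Pi$, and $\Sigma_2=0$. ■

**Proof of Theorem 3.3.** (a) Let $\Pi$ be the spectral projection for the eigenvalues of modulus at least $\theta$. By Lemma 3.1 and nondegeneracy, $I-T$ is invertible. The operator $\Sigma^*=\Pi T(I-T)^{-1}$ has the same rank as $\Pi$, and $T+\Sigma^*(T-I)=(I-\Pi)T$ has spectral radius less than $\theta$. Take any correction $\Sigma$ close to $\Sigma^*$ and apply Lemma A.4 with $\Sigma_1=\Sigma$ and $\Sigma_2=-\Sigma$.

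(b) We first show that $\rho(a(s))\le\rho(L)$ for all $s$. Let $a(s)v=\mu v$ with $|v|=1$. Let $u$ be $v$ times a bump function of height one supported near $s$. As the support shrinks, $\|(a-\mu)u\|_0\to0$. Also $\|Tu\|_0\to0$, because the integral in (3) runs over a shrinking set. So $\mu$ is in the spectrum of $L$. Lemma A.4 without corrections now gives the first assertion.

For the converse, let $u$ be smooth. By (8), $\varphi^t(g+\epsilon u)-g=\epsilon L^tu+o(\epsilon)$ in $C^0$ for each fixed $t$. Hence $\|L^tu\|_0\le C\theta^t\|u\|_0$. Smooth functions are dense in $C^0$, so $\rho(L)\le\theta$. ■

### A.3. Local uniqueness

For $h\in\mathcal H$ with $P_h$ invertible, define $T_h$ by (3) with $h$ in place of $g$, and put $J_h=P_h(I-T_h)$. For $v=h'-h$,
$$h'(h'(s),z')-h(h(s),z')=v(h(s),z')+\int_0^1D_xh'\big(h(s)+tv(s),z'\big)\,v(s)\,dt .$$
Taylor's formula for $E$ then gives
$$\|\mathcal R(h')-\mathcal R(h)-J_h(h'-h)\|_0=o(\|h'-h\|_0)\tag{11}$$
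whenever $h$ and $h'$ tend in $C^1$ to a common limit in $\mathcal H$.

**Proof of Theorem 3.2(c).** The operator $J_g$ is invertible by Lemma 3.1. Apply (11) with base point $g$. ■

Part (b) is harder, because the derivative of $h-g$ need not be small. We use an averaging lemma of the type introduced by Golse et al. (1988). The device of iterating $A^*A$ is familiar from the theory of Radon transforms (Christ et al., 1999).

***Lemma* A.5.** *Let $g$ be a regular solution satisfying **N**, and let $\xi$ be continuous with compact support in a box inside $S$. Then*
$$AU(x)=\int\xi(x,z)\,U(g(x,z))\,dz$$
*maps bounded subsets of $L^\infty(X)$ to precompact subsets of $L^2(X)$.*

*Proof.* In the coordinates of the box, $A$ is bounded on $L^2$ and $A^*f(y)=\int\tilde\xi(y,b)f(x(y,b))\,db$, with $\tilde\xi$ continuous. So $(A^*A)^nU(y_0)$ is the integral of $U(y_n)$ against a bounded weight over $(b_1,z_1,\dots,b_n,z_n)$, where
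$$y_i=g\big(x(y_{i-1},b_i),z_i\big).$$

Let $V_i$ be the range of the derivative of $y_i$ with respect to $(b_1,z_1,\dots,b_i,z_i)$, and let $d=\dim V_{i-1}$. The derivative of the point $s$ with coordinates $(y_{i-1},b_i)$ has range $Dg(s)^{-1}V_{i-1}$, of dimension $d+m$.

If $d<n$, then by **N** this range fails to contain $\{0\}\times\mathbb R^m$ for almost every $b_i$. Its projection on $x$ then has dimension at least $d+1$. The free variable $z_i$ adds $m$ dimensions, and applying $Dg$ removes at most $m$. So $\dim V_i\ge d+1$. If $d=n$, the same count gives $\dim V_i=n$. Hence $\dim V_n=n$ almost everywhere.

By Lemma A.1, $(A^*A)^nU(y_0)$ is the integral of $U$ against an $L^1$ function. If $U_k\to0$ weak* in $L^\infty$, it follows that $(A^*A)^nU_k\to0$ pointwise and boundedly. By the spectral theorem and Jensen's inequality,
$$\|AU_k\|_{L^2}^{2n}\le\langle(A^*A)^nU_k,U_k\rangle\,\|U_k\|_{L^2}^{2n-2}\to0 .$$
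Weak* compactness of bounded sets finishes the proof. ■

**Proof of Theorem 3.2(b).** Suppose $h_k\ne g$ are $M$-Lipschitz solutions with $\epsilon_k=\|h_k-g\|_0\to0$. Put $u_k=(h_k-g)/\epsilon_k$. These functions have norm one and Lipschitz constants $O(1/\epsilon_k)$. Expanding $G_{h_k}(s,h_k(s))=0$ gives, uniformly in $s$,
$$u_k(s)=\bar u_k(h_k(s),s)+o(1),\qquad\bar u_k(y,s):=\int W(s,z')\,u_k(y,z')\,q(z,z')\,dz'.\tag{12}$$

*Step 1: the $u_k$ are uniformly Lipschitz along the level sets of $g$.* Work in a small box inside $S$, shrinking it when needed. The solution of $G_g((y,b),v)=0$ near $v$ is $y=v$. Moreover $G_{h_k}(\cdot,v)-G_g(\cdot,v)=O(\epsilon_k)$ in $C^1(S)$, because derivatives in $s$ fall only on $E$ and $q$. So $G_{h_k}((y,b),v)=0$ has a unique solution $y=\chi_k(v,b)$ in a fixed ball around $v$, and $|\partial_b\chi_k|\le C\epsilon_k$.

By Brouwer's theorem, the map $y\mapsto v-\epsilon_ku_k(y,b)$ has a fixed point within $\epsilon_k$ of $v$. At that point $h_k(y,b)=v$, so the Euler equation forces $y=\chi_k(v,b)$. Thus $h_k(\chi_k(v,b),b)=v$ for all $b$.

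Given $(y,b)$, take $v=h_k(y,b)$, so that $y=\chi_k(v,b)$. Then
$$|h_k(y,b')-h_k(y,b)|=|h_k(\chi_k(v,b),b')-h_k(\chi_k(v,b'),b')|\le CM\epsilon_k|b-b'| .$$
Since $g(y,b')=g(y,b)$, we get $|u_k(y,b')-u_k(y,b)|\le C|b-b'|$.

*Step 2: convergence in $L^1$.* Pass to a subsequence with $u_k\to u$ weak* in $L^\infty$. By Step 1 and a partition of unity, $u_k$ is a finite sum $\sum_i\xi_i(s)U_{ik}(g(s))$ with $|U_{ik}|\le1$, up to an $L^1$ error that is as small as we wish, uniformly in $k$. Lemma A.5 therefore gives $\bar u_k(\cdot,s)\to\bar u(\cdot,s)$ in $L^1(X)$ for each $s$.

We need an elementary fact. If uniformly bounded functions $f_k$ converge to $f$ in $L^1$ and have Lipschitz constants $O(1/\epsilon_k)$, then for each $C$
$$\sup_{|y'-y|\le C\epsilon_k}|f_k(y')-f(y)|\to0\quad\text{in }L^1(dy).\tag{13}$$
Indeed, up to an error $O(\eta)$, the supremum can be restricted to an $\eta\epsilon_k$-net of displacements, whose size does not depend on $k$. Translation is continuous in $L^1$, and (13) follows.

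The functions $\bar u_k(y,s)$ are equicontinuous in $s$, and the image of Lebesgue measure under $g$ has bounded density. So (12) and (13) show that $u_k$ converges in $L^1(S)$ to $\bar u(g(s),s)=Tu(s)$. Hence $u=Tu$ almost everywhere, and $u_k\to u$ in $L^1$.

*Step 3: $u=0$.* By Lemma A.3, $T^N=K+R$ with $K$ a kernel operator and $\|R\|\le1/2$. These operators integrate against measures, and they act on $L^\infty$ with the same bounds. We have $(I-R)u=Ku$, and $Ku$ is continuous. The Neumann series shows that $u$ agrees almost everywhere with a continuous function. By nondegeneracy, $u=0$.

*Step 4: contradiction.* Apply Lemma A.3 to the scalar operator $\Lambda[0,\|W\|_0,g]$. Its $N$-th power is within $1/2$ of a kernel operator $K'$, for some $N$. Up to time $N$, the paths of $h_k$ stay within $C\epsilon_k$ of the paths of $g$ driven by the same shocks.

Put $u_k^*(s)=\sup_{|s'-s|\le C\epsilon_k}|u_k(s')|\le1$. Iterating (12) $N$ times gives
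$$1=\|u_k\|_0\le\tfrac12+\|K'u_k^*\|_0+o(1).$$
By (13), $u_k^*\to0$ in $L^1$. The kernels of $K'$ form a compact subset of $L^1$, so $\|K'u_k^*\|_0\to0$. This is a contradiction. ■

### A.4. Genericity

**Proof of Theorem 3.4.** Here $G_h$ and $\mathcal R$ refer to the unperturbed $E$. Thus $h$ solves the model with wedge $\psi$ if and only if $\mathcal R(h)=-\psi$. The objects $P_h$, $T_h$ and $J_h$ do not depend on $\psi$.

*Step 1: a failure of **N** restricts the derivatives of $\psi$.* Suppose a regular solution $g$ violates **N** at $(y,\lambda)$, with $|\lambda|=1$. Put
$$G(s)=G_g(s,y)+\psi(s),\qquad P(s)=\partial_yG_g(s,y).$$
Derivatives in $s$ fall only on $E$ and $q$. So $G-\psi$ and $P$ are smooth, and their derivatives of each order are bounded in terms of $E$, $q$ and $\|g\|_1$. Extend $G$ and $P$ smoothly beyond $S$.

Near the level set $\{g=y\}$, the set $\{G=0\}$ is a smooth $m$-manifold that contains it. Let $e$ be the direction of the first coordinate of $z$. By (2), the smooth function $f=\lambda P^{-1}\partial_eG$ vanishes on a subset of the level set of positive volume. At a density point $s^*$ of that subset, $f$ vanishes to infinite order along the manifold.

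Take a unit vector $v\in\ker DG(s^*)$. Let $\gamma(t)=s^*+tv+\zeta(t)$ be the curve in the manifold with $\zeta(0)=0$ and $\zeta(t)\perp\ker DG(s^*)$. Then $\gamma'(0)=v$. Each $\gamma^{(i)}(0)$ is a polynomial in $v$, the pseudoinverse $DG(s^*)^+$, and the derivatives of $G$ up to order $i$.

Let $M$ be an integer bounding $\|g\|_1$, $\|P(s^*)^{-1}\|$ and $\|DG(s^*)^+\|$. Let $\mu$ be the unit vector along $\lambda P(s^*)^{-1}$. In the identity $(f\circ\gamma)^{(j)}(0)=0$, only one term contains a derivative of $\psi$ of order $j+1$. Isolating it gives
$$\big|\mu\,D^{j+1}\psi(s^*)[v,\dots,v,e]\big|\le B_j(1+\|\psi\|_j)^{B_j}\quad\text{for all }j\ge1.\tag{14}$$
The constants $B_j\ge1$ depend only on $j$, $M$, $E$ and $q$. The unknown solution no longer appears.

*Step 2: generic wedges violate (14).* Choose a basis $\xi_1,\dots,\xi_{n+m}$ of $\mathbb R^{n+m}$ with every $\xi_k\cdot e\ne0$. For small $c>0$, the compact sets
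$$Q_{ik}=\{(s^*,\mu,v):\ s^*\in S,\ |\mu|=|v|=1,\ |\mu_i|\ge c,\ |\xi_k\cdot v|\ge c\}$$
cover all possible triples. Let $O_{Mik}$ be the set of wedges such that, at each point of $Q_{ik}$, inequality (14) fails for some $j$. This set is open, by compactness.

To see that it is dense, fix $\psi$ and any $j\ge1$. Put $\alpha=1/(2B_{j+1})$, and add
$$\Omega^{\alpha-j-1}\cos(\Omega\,\xi_k\cdot s)$$
to the $i$-th component of $\psi$. As $\Omega\to\infty$, this perturbation tends to zero in $C^j$ and is $O(\Omega^\alpha)$ in $C^{j+1}$. So the right side of (14) is $O(1)$ at index $j$ and $O(\Omega^{1/2})$ at index $j+1$.

At every point, the sine or the cosine has modulus at least $1/2$. Hence, at each point of $Q_{ik}$, the left side is at least of order $\Omega^\alpha$ at index $j$, or at least of order $\Omega^{1+\alpha}$ at index $j+1$, with uniform constants. The perturbed wedge therefore lies in $O_{Mik}$ for large $\Omega$. Since $j$ is arbitrary, $O_{Mik}$ is dense in $C^\infty$.

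On the residual set $\bigcap O_{Mik}$, every regular solution satisfies **N**.

*Step 3: local estimates for nondegeneracy.* We follow the plan of Smale (1965). His theorem does not apply directly, because composition loses derivatives.

Let $\mathcal A$ be the set of $g\in\mathcal H$ that satisfy **N** and have $P_g$ invertible and $Dg$ of rank $n$. Fix $g\in\mathcal A$. By Lemma A.3, on a closed $C^1$ ball $\mathcal U$ around $g$ we have $T_h^N=K+R_h$, with $K$ compact and $\|R_h\|\le1/2$. So each $J_h$, $h\in\mathcal U$, is Fredholm of index zero on $C^0$. We also have the following compactness property.

(∗) *If $h_i\to h$ in $\mathcal U$, $\|u_i\|_0\le1$ and $J_{h_i}u_i$ converges, then $(u_i)$ has a convergent subsequence.*

Indeed, $T_{h_i}\to T_h$ strongly, so $u_i-T_{h_i}^Nu_i$ converges. Along a subsequence $Ku_i$ converges, and hence so does $(I-R_{h_i})u_i$. The inverses $(I-R_{h_i})^{-1}$ converge strongly, which proves (∗).

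Smooth functions are dense in $C^0$. So there are a finite-dimensional space $\{0\}\neq V\subset C^\infty$ and a bounded linear map $F:C^0\to V$ such that $J_g+F$ is invertible. After shrinking $\mathcal U$, the operators $J_h+F$ are uniformly bounded below; otherwise (∗) would give a nonzero vector in the kernel of $J_g+F$. Having index zero, they are invertible. By (11), after shrinking $\mathcal U$ again,
$$\|h'-h\|_0\le C\,\|\mathcal R(h')-\mathcal R(h)+F(h'-h)\|_0\qquad(h,h'\in\mathcal U).\tag{15}$$

*Step 4: degenerate wedges form a meager set.* For an integer $M$, let $\mathcal D$ be the set of $h\in\mathcal U$ such that $Dh$ is $M$-Lipschitz and $\ker J_h\ne\{0\}$. By Arzelà–Ascoli and (∗), $\mathcal D$ is compact in $C^1$. So the set of wedges $\mathcal B=C^\infty\cap(-\mathcal R(\mathcal D))$ is closed. We show that it has empty interior.

Fix a wedge $\psi_0$ and let $\mathcal D_0=\{h\in\mathcal D:\mathcal R(h)+\psi_0\in V\}$. Define $c:\mathcal D_0\to V$ by $c(h)=\mathcal R(h)+\psi_0+Fh$. By (15), $c$ is injective and its inverse is Lipschitz into $C^0$. By compactness, the inverse is also continuous into $C^1$. Hence
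$$f(c(h))=\mathcal R(h)+\psi_0=c(h)-Fh$$
defines a Lipschitz map from a compact subset of $V$ to $V$. By (11), as $c'\to c(h)$ in that subset,
$$f(c')-f(c(h))=\big[I-F(J_h+F)^{-1}\big](c'-c(h))+o(|c'-c(h)|).$$

The linear map in brackets is singular on $V$. Indeed, if $0\ne u\in\ker J_h$, it annihilates $Fu=(J_h+F)u\neq0$. Extend $f$ to a Lipschitz map of $V$. At almost every point of $c(\mathcal D_0)$, the derivative of the extension is this singular map. By the area formula, $f(c(\mathcal D_0))$ has measure zero in $V$. So $\psi_0-v\notin\mathcal B$ for almost every $v\in V$, and $\mathcal B$ is nowhere dense.

Since $C^1$ is separable, the interiors of countably many balls $\mathcal U$ cover $\mathcal A$. By Theorem 3.2(a), a regular solution satisfying **N** is smooth. If it is degenerate, its wedge therefore lies in one of countably many sets $\mathcal B$. Removing these sets from the residual set of Step 2 proves the first assertion.

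For the remaining wedges, Theorem 3.2(c) shows that each regular solution is isolated in $C^1$. A set of isolated points in a separable metric space is countable. ■
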